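\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\title{On the Computational Price of Hard Adversarial Instances\\ in Noise-Free Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training generalizes badly when it fits hard instances, and better when it uses them adaptively. We ask how much robust test error such instances must cost an efficient learner. The inputs follow an arbitrary distribution, a linear classifier labels them without noise, and a fraction $\alpha$ of them lie within $l_2$ or $l_\infty$ distance $\epsilon$ of its decision boundary. Robustness is measured at radius $(1-\gamma)\epsilon$.

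For two classes we prove a dichotomy. For all fixed $\gamma,\delta>0$, adversarial training of a polynomial model with adaptive targets reaches robust test error $\alpha+\delta$ and clean test error $\delta$ in polynomial time. The scale of the data enters only through its bit length. If instead $\gamma$ vanishes with the dimension, and noisy sparse parities are hard to learn, then no polynomial-time learner can guarantee a constant advantage over error $1/2$, however small the constant $\alpha>0$ is.

Enlarging the model is necessary. Unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time guarantee for learners that output a linear model is exactly $\min\{\alpha/(2\gamma),1/2\}$. For $K$ classes our algorithm reaches robust test error $(2-2/K)\alpha+\delta$.
\end{abstract}

\textbf{Keywords:} robustness, adversarial training, hard instances, overfitting, computational learning theory.

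\section{Introduction}

Adversarial training \citep{madry} overfits far more than training on clean inputs \citep{rice}. \citet{liu} traced this behavior to the hard instances of the training set. In their experiments, fitting these instances damages robust test accuracy, while vanilla training tolerates them much better. Deleting them is not the best remedy either. The successful methods give each instance its own adversarial budget or its own target.

Their theory compares models fitted to easy and to hard data. It leaves open the question that these experiments raise: \emph{how much must hard instances cost when they are used in the best possible way?} One expects to lose the hard instances themselves at test time. The issue is whether a few of them can also cost us the easy majority.

We answer this question for binary linear tasks with an arbitrary input distribution. The labels contain no noise, so every difficulty comes from the adversary. An instance is hard if it is correctly labeled but lies within distance $\epsilon$ of the true boundary. If a fraction $\alpha$ of the instances are hard, the true classifier has robust error $\alpha$. With unlimited computation, a number of samples linear in the dimension suffices to approach this error \citep{cullina}. The question is therefore about computation.

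Two extremes are well understood. With no adversary, linear programming solves the problem. With no hard instances, convex programming does \citep{montasser}. In between, the best distribution-free algorithms we know of that approach error $\alpha$ treat hard instances as arbitrary label noise. They measure robustness at a slightly smaller radius $(1-\gamma)\epsilon$, and they take time exponential in $(R/\gamma\epsilon)^2$, where $R$ bounds the norm of the inputs \citep{dkm20}. We call $\gamma$ the \emph{slack}.

\textbf{Contributions.} All results concern noise-free linear tasks in dimension $m$ with $l_2$ or $l_\infty$ budgets. There are two classes unless we say otherwise.

1) Our main result, Theorem~\ref{thm:main}, is a convex form of adversarial training with adaptive targets. It reaches robust test error $\alpha+\delta$ at slack $\gamma$, together with clean test error $\delta$. Its running time is $m^{O(\log(2/\delta)/\gamma)}$ times a polynomial in the bit length of the inputs. The exponential dependence on $R/\epsilon$ is gone. For $K$ classes the robust error is $(2-2/K)\alpha+\delta$, and the time is polynomial in $K$.

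2) Constant slack is necessary. Assuming the hardness of noisy sparse parities, if $\gamma\to0$ then any constant fraction of hard instances prevents every polynomial-time learner from guaranteeing a constant advantage over error $1/2$ (Theorem~\ref{thm:hard}). This happens on tasks whose training sets are easy to fit robustly, and which become easy to learn once the hard instances are identified. For statistical query learners no assumption is needed.

3) A linear model does not suffice, although the true classifier is linear. Adaptive budgets give robust error $\min\{\alpha/(2\gamma),1/2\}+\delta$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner with linear outputs improves on $\min\{\alpha/(2\gamma),1/2\}$ by a constant (Theorem~\ref{thm:linear}).

4) Under the parity assumption, our exponent is optimal up to a factor $O(\log(1/\gamma))$ when the goal is error $(1+\sqrt\gamma/6)\alpha$, with $\alpha\le1/3$ and $\gamma$ small (Theorem~\ref{thm:exponent}). For $l_\infty$ budgets, $\gamma<1/2$ and unboundedly many classes, a factor below $2$ would give a factor below $2$ for vertex cover (Proposition~\ref{prop:vc}).

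\textbf{Notation and terminology.} Inputs lie in $\R^m$ with $m\ge2$, and $n$ is the number of training instances. We fix $p\in\{2,\infty\}$ and let $q\in\{2,1\}$ be the dual exponent. The robust test error of a classifier $h$ at radius $\rho$ is
\[
\Err_\rho(h)=\Prob\big[\exists\Delta:\ \|\Delta\|_p\le\rho,\ h(x+\Delta)\ne y\big].
\]
The same quantity on the training set is $\widehat\Err_\rho(h)$. The clean error is $\Err_0$. Appendix~\ref{app:notation} lists the main symbols.

\section{Related Work}

Several works connect adversarial overfitting with the memorization of hard instances \citep{liu,lee} or with an implicit label noise created by the perturbations \citep{dong}. Remedies include adaptive budgets \citep{balaji,ding}, adaptive targets \citep{huang} and pruning by vertex cover \citep{yang}. These works do not determine the best error available to an efficient learner.

Robust halfspaces can be learned efficiently when no instance is hard \citep{awasthi,montasser}, also under random classification noise \citep{montasser}. For arbitrary labels, \citet{dkm19,dkm20} compete with the best halfspace up to a factor $1+\delta$, using the same slack as we do. The later paper runs in time $(1/\delta)^{O((R/\gamma\epsilon)^2)}\poly(m)$ for $p=2$ and $m^{O(\log(1/\delta)(R/\gamma\epsilon)^2)}$ for $p=\infty$. These algorithms tolerate more noise than ours and output halfspaces. Their bounds are already exponential in $m$ when $p=2$ and both $\epsilon$ and the coordinates are of order one. Other efficient robust learners assume Gaussian or log-concave inputs \citep{lv,lmv}.

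\citet{bubeck} and \citet{degwekar} constructed tasks that are easy to learn but hard to learn robustly. From this line of work we take the idea of storing the label in a coordinate that the adversary can erase. In our version a single linear classifier is both perfectly accurate and robust on most of the data.

Our techniques have several other sources. Polynomial approximation of a step, followed by the choice of a threshold, comes from agnostic learning \citep{kkms,sss,birnbaum}. Sum-of-squares certificates are due to \citet{lasserre} and \citet{parrilo}, and semidefinite certificates were used in robust training by \citet{raghunathan} and \citet{awasthi}. Our rounding for $K$ classes parallels that of \citet{hochbaum} for vertex cover in colored graphs. The parity reductions adapt ideas of \citet{kkms}, \citet{klivans} and \citet{daniely}. The NP-hardness proof combines moment matching \citep{fgrw} with the label cover decoding of \citet{grsw} and \citet{brs}.

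The main new algorithmic point is that correct labels bound the loss on one side. A polynomial that is monotone on the whole line then has to approximate the step only within distance about $\epsilon$ of the boundary, however far the data extend.

\section{Instance Difficulty and the Learning Problem}

A \emph{linear classifier} predicts $\arg\max_j(w_j^Tx+b_j)$ among $K$ classes. Ties count as errors. When $K=2$ we use labels $\pm1$ and write $\mathrm{sign}(w^Tx+b)$.

\begin{definition}\label{def:task}
A \emph{noise-free task} is a distribution of pairs $(x,y)$ together with a linear classifier, the \emph{teacher}, that has distinct weight vectors and is correct almost surely. Put
\[
s_{jk}(x)=\frac{(w_j-w_k)^Tx+b_j-b_k}{\|w_j-w_k\|_q}.
\]
An instance is \emph{hard} if $\min_{k\ne y}s_{yk}(x)\le\epsilon$, and \emph{easy} otherwise. The \emph{hard mass} is the probability of a hard instance.
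\end{definition}

The hard mass equals the teacher's robust error at radius $\epsilon$. \citet{liu} rank instances by their adversarial loss averaged over training. For two classes, our hard instances are those ranked highest by the adversarial loss of the teacher.

The learner sees independent samples, but not the teacher. It may be randomized and may output any deterministic classifier. The time needed to evaluate that classifier counts toward its running time. All input coordinates and numerical parameters are rationals of at most $B$ bits, and polynomial time allows a polynomial dependence on $B$. A learner \emph{guarantees} a bound on a family of tasks if it meets the bound with probability at least $0.9$ on each of them. Our algorithms do not need to know $\alpha$. Our lower bounds hold even if it is known.

For $\gamma<1/2$ and $\alpha\le1/2$, no guarantee below $\alpha$ is possible at radius $(1-\gamma)\epsilon$, whatever the running time. To see this, take small $t>0$ and use one coordinate axis. Put mass $\alpha$ with label $-1$ at $-t$, and the remaining mass with label $+1$ at $\epsilon+t$. Only the first point is hard. The two perturbation balls intersect, so every classifier fails at one of the points.

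\section{Hard Instances Act as Label Noise}

The following lemma turns a noisy binary problem into a noise-free task. Instances that a linear function misclassifies, or classifies with little margin, may become hard. All other instances become easy.

\begin{lemma}\label{lem:lift}
Let $\epsilon=1$, $\rho=1-\gamma\in(0,1)$ and $\omega\in(0,1]$. Let $(z,y)$ be a random pair with $y\in\{\pm1\}$, and let $v$ satisfy $y\,v^Tz>-1$ almost surely. Suppose that $\kappa,\Lambda>0$ satisfy
\[
1+\|v\|_1/\Lambda<\min\{2,\ \rho(1+\kappa)\}.
\]
Independently of $(z,y)$, set $x=(\rho y,\Lambda z)$ with probability $\omega$, and $x=(2y,0)$ otherwise. Then $(x,y)$ is a noise-free task with hard mass at most $\omega\,\Prob[y\,v^Tz<\kappa]$. Moreover, every classifier $h$ satisfies
\[
\Err_\rho(h)\ge\omega\,\Prob[h(0,\Lambda z)\ne y].
\]
\end{lemma}

The proof is in Appendix~\ref{app:lift}. Vanilla training can read the label from the first coordinate. A robust learner must solve the noisy problem. We apply the lemma to a standard hard problem.

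\begin{assumption}[Noisy sparse parities]\label{asp:parity}
Let $z$ be uniform on $\{\pm1\}^N$. Let $y$ be $\prod_{j\in S}z_j$, flipped independently with probability $\eta$, where $|S|=k$. For every $\eta\in(0,1/2)$ there is $c>0$ such that, for every sufficiently large fixed $k$, no algorithm running in time $O(N^{ck})$ recovers every $S$ from samples with probability at least $2/3$.
\end{assumption}

Known algorithms, such as that of \citet{valiant}, take time $N^{\Theta(k)}$ at constant noise. We also consider \emph{statistical query} (SQ) learners. These see no samples, but may ask for the expectation of any $[-1,1]$-valued function up to an additive tolerance.

\begin{theorem}\label{thm:hard}
For all $\alpha,\beta\in(0,1/2)$ and $C\ge1$, there are $\gamma_0>0$ and a family of noise-free binary tasks with bounded bit length, hard mass at most $\alpha$, and the following properties.
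\begin{enumerate}
\item[(i)] Under Assumption~\ref{asp:parity}, no learner running in time $O(m^C)$ guarantees $\Err_{(1-\gamma_0)\epsilon}\le1/2-\beta$, even if only large $m$ are considered. Unconditionally, neither does any SQ learner with $O(m^C)$ queries of tolerance $m^{-C}$.
\item[(ii)] With probability at least $1-n^22^{-(m-1)/2}$, the nearest neighbor classifier has $\widehat\Err_\epsilon=0$.
\item[(iii)] If the hard training instances are revealed and deleted, a maximum margin linear classifier guarantees $\Err_\epsilon\le\alpha+\delta$ from $n=O(m/\delta^2)$ samples.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. By (i) and (ii), efficient learners can reach zero robust training error, but those that do cannot guarantee a generalization gap below $1/2-\beta$. By (iii), the hard instances are responsible. No restriction is placed on the architecture or on the training method.

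\section{Theoretical Analysis of Adaptive Training}

We now fix a slack $\gamma\in(0,1)$. Rescaling the inputs, we assume $\epsilon=1$ and write $\rho=1-\gamma$. We first consider linear models with adaptive budgets, and then nonlinear models with adaptive targets.

\subsection{Linear Models}

For two classes, give each instance its own budget $\epsilon_i$, possibly negative, and solve
\begin{equation}\label{eq:linear}
\max_{w,b,\epsilon_i}\ \frac1n\sum_{i=1}^n\epsilon_i
\quad\text{s.t.}\quad y_i(w^Tx_i+b)\ge\epsilon_i,\quad\epsilon_i\le1,\quad\|w\|_q\le1.
\end{equation}
This is hinge loss minimization. Afterwards, keep $w$ and choose the bias that minimizes $\widehat\Err_\rho$.

\begin{theorem}\label{thm:linear}
Let $\alpha,\gamma\in(0,1)$ be rational. Consider noise-free binary tasks with hard mass at most $\alpha$.
\begin{enumerate}
\item[(i)] The procedure above guarantees $\Err_{(1-\gamma)\epsilon}\le\min\{\alpha/(2\gamma),1/2\}+\delta$ in time $\poly(m,B,1/\gamma,1/\delta)$.
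\item[(ii)] Let $\beta>0$ be fixed. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner that outputs a linear classifier guarantees $\Err_{(1-\gamma)\epsilon}\le\min\{\alpha/(2\gamma),1/2\}-\beta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Part (i) is a routine argument, and part (ii) shows that its constant is exact. For example, with $1\%$ hard instances and $1\%$ slack, an efficiently trained linear model can be as bad as a constant one.

\subsection{Nonlinear Models}

Let $K\ge2$ and let $r$ be an odd positive integer. The model has one polynomial $f_{jk}$ of degree at most $6r$ for each ordered pair of distinct classes. Its value is the evidence for class $j$ against class $k$.

We replace the inner maximization of adversarial training by a certificate. The unit ball is $\{\Delta:g_l(\Delta)\ge0\text{ for all }l\}$. For $p=2$ there is one constraint, $g_1=1-\|\Delta\|_2^2$. For $p=\infty$ we take $g_l=1-\Delta_l^2$ for $l\le m$. Define
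\[
\Cone=\Big\{\sigma_0+\sum_{l\ge1}\sigma_lg_l:\ \text{each $\sigma_l$ is a sum of squares},\ \deg\sigma_0\le6r,\ \deg\sigma_l\le6r-2\text{ for }l\ge1\Big\}.
\]
Every member of $\Cone$ is nonnegative on the unit ball. Each training instance receives a target $t_i\le1$, which is optimized together with the model:
\begin{subequations}\label{eq:sdp}
\begin{align}
\min_{f,\ t_i\le1}\quad&\frac1n\sum_{i=1}^n(1-t_i)\notag\\
\text{s.t.}\quad&f_{y_ik}(x_i+\rho\Delta)-t_i\in\Cone&&\text{for all $i$ and }k\ne y_i,\label{eq:a}\\
&1-f_{jk}-f_{kj}\text{ is a sum of squares}&&\text{for all }j\ne k,\label{eq:b}\\
&f_{ky_i}(x_i)\le0&&\text{for all $i$ and }k\ne y_i.\label{eq:c}
\end{align}
\end{subequations}
This is a semidefinite program. The first constraint enforces the target under every attack. The second prevents two classes from both having strong evidence. The third protects the clean labels. The algorithm has three steps.

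\begin{enumerate}
\item Find a feasible solution of \eqref{eq:sdp} with value at most $\delta/8$ above the optimum over a sufficiently large ball (see Appendix~\ref{app:main}). By linear programming, also find a linear classifier $h_0$ that is correct on all clean training instances.
\item For a class $j_0$ and $\tau\in[0,1/2]$, set $\theta_{j_0}=\tau$ and $\theta_j=1-\tau$ for $j\ne j_0$. Choose $(j_0,\tau)$ to minimize the number of $i$ with $t_i\le\theta_{y_i}$.
\item Let $A_j=\{x:f_{jk}(x)>\theta_j\text{ for all }k\ne j\}$. Output the classifier $h$ that equals $j$ on $A_j$ and equals $h_0$ outside all the $A_j$.
\end{enumerate}
The sets $A_j$ are disjoint, because $f_{jk}+f_{kj}\le1\le\theta_j+\theta_k$.

\begin{theorem}\label{thm:main}
Let $p\in\{2,\infty\}$, let $\gamma,\delta\in(0,1)$, let $r$ be an odd positive integer, and put
\[
\lambda=\frac{40}{r\gamma\,2^{r\gamma}}.
\]
Consider any noise-free task with $K$ classes and hard mass at most $\alpha$. With $n=\poly(K,m^r,1/\gamma,1/\delta)$ samples, the algorithm runs in time $\poly(n,B)$ and has zero clean training error. With probability at least $0.9$,
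\[
\Err_{(1-\gamma)\epsilon}(h)\le\Big(2-\frac2K\Big)(1+\lambda)\alpha+\delta,
\qquad\Err_0(h)\le\delta,
\]
and the robust training and test errors at radius $(1-\gamma)\epsilon$ differ by at most $\delta$.

In particular, robust test error $(2-2/K)\alpha+\delta$ and clean test error $\delta$ are guaranteed in time $m^{O(\log(2/\delta)/\gamma)}\poly(K,B)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is to compose the teacher with a polynomial that rises from $0$ to $1$ on $[0,\gamma]$. After an attack, an easy instance has margin above $\gamma$. There the polynomial may be enormous, which costs nothing. A hard instance has margin above $-\rho$, because its label is correct. So the polynomial only has to be nearly flat on $[-\rho,0]$, and its degree depends on $\gamma$ and $\delta$ alone.

Theorems~\ref{thm:hard} and~\ref{thm:main} give the dichotomy.

\begin{corollary}\label{cor:dichotomy}
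Fix $\alpha\in(0,1/2)$. Consider noise-free binary tasks with hard mass at most $\alpha$, evaluated at radius $(1-\gamma(m))\epsilon$.
\begin{enumerate}
\item[(i)] If $\inf_m\gamma(m)>0$, then for every fixed $\delta>0$ a polynomial-time learner guarantees robust error at most $\alpha+\delta$.
\item[(ii)] If $\gamma(m)\to0$ and Assumption~\ref{asp:parity} holds, then for every fixed $\beta>0$ no polynomial-time learner guarantees robust error at most $1/2-\beta$.
\end{enumerate}
\end{corollary}

Both parts use the monotonicity of robust error in the radius. For (i), run the algorithm with a constant slack below $\inf_m\gamma(m)$. For (ii), take $C$ to be the exponent of the learner and note that eventually $\gamma(m)\le\gamma_0$.

\subsection{Optimality of the Exponent and of the Factor Two}

For fixed $\alpha$ and small fixed $\gamma$, Theorem~\ref{thm:main} reaches binary robust error $(1+\sqrt\gamma/6)\alpha$ with exponent $O(\log(1/\gamma)/\gamma)$. Under the parity assumption, at most the logarithm can be saved.

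\begin{theorem}\label{thm:exponent}
Under Assumption~\ref{asp:parity}, there is $c>0$ with the following property for all $\alpha\in(0,1/3]$ and all sufficiently small rational $\gamma>0$. No learner running in time $m^{c/\gamma}\poly(B)$ guarantees
\[
\Err_{(1-\gamma)\epsilon}\le(1+\sqrt\gamma/6)\,\alpha
\]
on noise-free binary tasks with hard mass at most $\alpha$. Unconditionally, the same holds for SQ learners with $m^{c/\gamma}$ queries of tolerance $m^{-c/\gamma}$, for an absolute constant $c>0$.
\end{theorem}

For fixed $\gamma$ and any fixed $c>2$, Theorem~\ref{thm:main} also gives error $c\alpha+\delta$ in time $\poly(m,K,B,1/\delta)$.

\begin{proposition}\label{prop:vc}
Let $p=\infty$, let $\gamma\in(0,1/2)$ be rational, and let $c<2$. Suppose that a learner running in time $\poly(m,K,B,1/\delta)$ guarantees $\Err_{(1-\gamma)\epsilon}\le c\alpha+\delta$ on noise-free tasks with hard mass at most $\alpha$, for all $K$, $\alpha$ and $\delta$. Then minimum vertex cover has a randomized polynomial-time approximation with a constant factor below $2$.
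\end{proposition}

Such an approximation is NP-hard under the Unique Games Conjecture \citep{khot}. A recent preprint reports NP-hardness without that conjecture \citep{openai}. The two proofs are in Appendices~\ref{app:exponent} and~\ref{app:vc}.

\section{Case Study and Discussion}

We return to the three ways of handling hard instances examined by \citet{liu}.

\textbf{Deleting hard instances.} Deletion works when the teacher identifies the instances. In the worst case, no efficiently computed difficulty score can replace the teacher. This includes the average loss over polynomially many training steps.

\begin{corollary}\label{cor:prune}
Fix $\alpha,\beta\in(0,1/2)$ and suppose that Assumption~\ref{asp:parity} holds. Let $n$ be polynomial in $m$ and at least a sufficiently large multiple of $m/\beta^2$. On noise-free binary tasks with hard mass at most $\alpha$, no polynomial-time procedure guarantees to delete at most $(1/2-\beta)n$ training instances and leave a set that is linearly separable with margin $\epsilon$.
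\end{corollary}

The proof is at the end of Appendix~\ref{app:hard}.

\textbf{Adaptive budgets.} Program~\eqref{eq:linear} is a convex counterpart of the methods of \citet{balaji} and \citet{ding}. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient reweighting scheme, curriculum or change of loss improves its worst-case guarantee while keeping the model linear.

\textbf{Adaptive targets.} With two classes and a larger model, the worst-case price of a hard instance falls from $1/(2\gamma)$ test errors to essentially one. Every clean training label is still fitted. Our targets are variables of a convex program, so the theorem is not an analysis of the moving-average targets of \citet{huang}.

\textbf{Limitations.} The teacher is linear, and the semidefinite program is too large for practical use at small slack. The lower bounds are worst-case statements and do not show that image data sets are hard. The exponent is matched only when the allowed excess error is a small multiple of $\alpha\sqrt\gamma$. For fixed $K\ge3$, we do not know whether the factor $2-2/K$ can be lowered to $1$.

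\section{Conclusion}

For noise-free binary linear tasks, the price of hard instances depends on the slack and on the model. With any constant slack, a polynomial model with adaptive targets loses essentially only the hard mass, in polynomial time and for every input distribution. Under standard complexity assumptions, efficiently trained linear models pay the factor $1/(2\gamma)$, up to trivial error. Under the same assumptions, vanishing slack leaves every efficient learner without a guaranteed constant advantage.

\appendix

\section{Notation}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$m,\ n,\ K,\ B$ & Dimension, sample size, number of classes, bit length.\\
$\epsilon,\ \gamma,\ \rho$ & Adversarial budget, slack, evaluation radius $(1-\gamma)\epsilon$.\\
$\alpha,\ \widehat\alpha$ & Bound on the hard mass, fraction of hard training instances.\\
$s_{jk}$ & Signed distance to the teacher's boundary between classes $j$ and $k$.\\
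$f_{jk},\ t_i,\ \theta_j$ & Model polynomials, adaptive targets, thresholds.\\
$r,\ \lambda,\ \Cone$ & Degree parameter, approximation error, cone of certificates.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

We use the standard uniform convergence bound. For a class of events of VC dimension $V$, with $n=O(V/\delta^2)$ samples and probability $0.99$, all empirical frequencies are within $\delta$ of their probabilities.

The robust loss of a binary linear classifier is the event $y(w^Tx+b)-\rho\|w\|_q\le0$. This is a linear inequality in $(w,b,\|w\|_q)$, so these events have VC dimension at most $m+2$.

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Take the teacher $w=(1,\rho v/\Lambda)$ with bias zero. Then
\[
\|w\|_q\le1+\|v\|_1/\Lambda<\min\{2,\rho(1+\kappa)\}.
\]
For $x=(2y,0)$ we have $y\,w^Tx=2>\|w\|_q$, so the instance is easy. For $x=(\rho y,\Lambda z)$ we have $y\,w^Tx=\rho(1+y\,v^Tz)>0$. This exceeds $\|w\|_q$ whenever $y\,v^Tz\ge\kappa$. Finally, $\Delta=(-\rho y,0)$ has norm $\rho$ and moves $(\rho y,\Lambda z)$ to $(0,\Lambda z)$. \qed

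\subsection{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:prune}}\label{app:hard}

We first record two standard facts about parities. The second is the argument of \citet{blum}.

\begin{lemma}\label{lem:parity}
Fix $k$, $\eta$ and $\beta>0$. Suppose that, for every $S$, an algorithm outputs a predictor of $y$ from $z$ whose error is at most $1/2-\beta$ with probability at least $1/2$. The predictor may be randomized.
\begin{enumerate}
\item[(a)] If the algorithm and its predictor run in time $T\ge N$, then $S$ can be recovered with probability $2/3$ in time $O(TN\log^2N)$.
\item[(b)] If it is an SQ algorithm with $Q$ queries of tolerance $\tau$, then $Q\tau^{-2}+\beta^{-2}\ge\frac12\binom Nk$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a coordinate $j$, replace $z_j$ by a fresh sign in all samples. If $j\notin S$, the distribution is unchanged. If $j\in S$, the label becomes uniform and independent of the input, so every predictor has error $1/2$.

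Run the algorithm $O(\log N)$ times, enforcing the time limit. Test each predictor on $O(\beta^{-2}\log N)$ new modified samples. Declare $j\notin S$ if some test error is below $1/2-\beta/2$. By Hoeffding's inequality and a union bound, all $N$ decisions are correct with probability $2/3$.

(b) Fix the algorithm's random bits. Answer each query with its expectation under an independent uniform label. Write the query as $\psi_0(z)+y\psi_1(z)$, where $|\psi_1|\le1$. Its true expectation differs from the answer by $(1-2\eta)\widehat\psi_1(S)$, where $\widehat\psi_1(S)$ is the Fourier coefficient at $S$. By Parseval's identity, the answer is valid for all but $\tau^{-2}$ sets $S$.

Likewise, the resulting predictor has error at most $1/2-\beta$ for at most $\beta^{-2}$ sets $S$. Against an oracle that gives these answers whenever they are valid, the algorithm thus succeeds for at most $Q\tau^{-2}+\beta^{-2}$ sets. Averaging over its random bits gives the claim.
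\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\eta=\alpha/2$, let $k$ be a large constant, and put $D=\lceil\sqrt{2k\ln(4/\alpha)}\rceil$. Let $u=\sum_{j\in S}z_j$. Hoeffding's inequality gives $\Prob[|u|>D]\le\alpha/2$.

The parity is a function of $u$, and $u$ takes at most $D+1$ values in $[-D,D]$. Hence some polynomial $F$ of degree at most $D$ satisfies $F(u)=\prod_{j\in S}z_j$ whenever $|u|\le D$. Therefore $yF(u)=1$ with probability at least $1-\alpha$.

Let $\phi$ list the $M\le(N+1)^D$ multilinear monomials in $z$ of degree at most $D$, followed by $M$ independent uniform signs. Write $F(u)=\tilde v^T\phi$, with zero weights on the extra signs. The norm $\|\tilde v\|_1$ depends only on $k$ and $D$. Choose an integer $L>\|\tilde v\|_1$ and apply Lemma~\ref{lem:lift} to $(\phi,y)$ with
\[
v=\tilde v/L,\qquad\kappa=1/L,\qquad\gamma=\gamma_0=\frac1{2L+2},\qquad\Lambda=2L,\qquad\omega=1.
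\]
Its hypotheses hold because $|v^T\phi|\le\|v\|_1<1$ and $\rho(1+\kappa)=1+1/(2L)$. As $N$ and $S$ vary, we obtain noise-free tasks of dimension $m=2M+1$, bounded bit length and hard mass at most $\alpha$. Their samples can be generated from parity samples without knowing $S$.

(i) A classifier with $\Err_{1-\gamma_0}(h)\le1/2-\beta$ gives the randomized predictor $h(0,\Lambda\phi)$, whose error is at most $1/2-\beta$. By Lemma~\ref{lem:parity}(a), a learner with running time $O(m^C)$ would recover $S$ in time $N^{O(CD)}$. Since $D=O(\sqrt k)$ for fixed $\alpha$, this contradicts Assumption~\ref{asp:parity} when $k$ is large.

A statistical query to the task becomes a query to the parity distribution after averaging over the extra signs. So Lemma~\ref{lem:parity}(b) would give $N^{O(CD)}\ge\frac12\binom Nk$, which fails for large $k$ and $N$. Both arguments need only success probability $1/2$.

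(ii) With probability at least $1-n^22^{-M}$, the extra sign vectors of the training instances are distinct. The inputs are then at pairwise distance at least $2\Lambda>2$. So each training input is the unique nearest neighbor of every point in its unit ball.

(iii) The teacher separates the easy instances with margin above $1$, and hence so does a maximum margin classifier. If only one class remains, use the constant classifier. The robust error on the full training set is at most $\widehat\alpha$. Uniform convergence and Hoeffding's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prune}]
Suppose that such a procedure exists. For any fixed $\gamma_0>0$, convex programming finds a linear classifier with margin above $(1-\gamma_0)\epsilon$ on the retained instances. The exponent $C$ of the total running time does not depend on $\gamma_0$. On the full sample, the robust training error at radius $(1-\gamma_0)\epsilon$ is at most $1/2-\beta$. By uniform convergence, the robust test error is at most $1/2-\beta/2$ with probability at least $0.89$. This contradicts Theorem~\ref{thm:hard}(i) with parameters $\alpha$, $\beta/2$ and $C$, whose proof needs only success probability $1/2$.
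\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}[Proof of part (i)]
The normalized teacher is feasible for \eqref{eq:linear}, with $\epsilon_i=1$ on easy instances and $\epsilon_i=0$ on hard ones. In polynomial time we therefore find a feasible point with $\frac1n\sum_i(1-\epsilon_i)\le\widehat\alpha+\gamma\delta/2$.

Add to its bias a number $\theta$ uniform on $[-\gamma,\gamma]$. Instance $i$ is robust at radius $\rho$ if $\epsilon_i+y_i\theta>1-\gamma$. This fails with probability at most $(1-\epsilon_i)/(2\gamma)$. So some bias gives $\widehat\Err_\rho\le\widehat\alpha/(2\gamma)+\delta/4$. A bias of large magnitude and the right sign gives $\widehat\Err_\rho\le1/2$. With $n=O(m/(\gamma\delta)^2)$, uniform convergence and Hoeffding's inequality prove the claim.
\end{proof}

For part (ii) we use smooth label cover. An instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $A:V\to[L]$ satisfies $e=uv$ if $\pi_{eu}(A(u))=\pi_{ev}(A(v))$. The next result is due to \citet{grsw}. We use the form in Theorem~2.1 of the arXiv version of \citet{brs}.

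\begin{fact}\label{fact:slc}
For all $\zeta,\iota>0$ there are constants $L$, $L'$ and $t$, with $t$ depending only on $\zeta$, for which the following problem is NP-hard. Distinguish instances in which some labeling satisfies all edges (YES) from those in which every labeling satisfies less than a $\zeta$ fraction (NO). The instances have three properties.
\begin{enumerate}
\item For each $v$ and $i\ne i'$, at most an $\iota$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
\item Each fiber $\pi_{ev}^{-1}(j)$ has at most $t$ elements.
\item A set of $\sigma|V|$ vertices spans at least $\sigma^2|E|/2$ edges. We use this only for $\sigma$ bounded below by a constant.
\end{enumerate}
\end{fact}

Let $H$ be the subspace of vectors $a=(a_v)_{v\in V}\in(\R^L)^V$ such that
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)\qquad\text{for all }e=uv\text{ and }j\in[L'].
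\end{equation}
The following is a scale-free version of the decoding argument of \citet{brs}.

\begin{lemma}\label{lem:decode}
Let $\sigma,\tau\in(0,1)$, $\zeta=\sigma^2\tau^4/64$ and $\iota=\sigma^2\tau^4/(1024t^4)$. In the NO case, every $a\in H$ has fewer than $\sigma|V|$ vertices with $\|a_v\|_\infty>\tau\|a_v\|_2$.
\end{lemma}

\begin{proof}
Suppose that the set $V_0$ of such vertices has size at least $\sigma|V|$. For $v\in V_0$, define
\[
I_v=\{i:|a_v(i)|\ge\|a_v\|_\infty/2\},\qquad J_v=\{i:|a_v(i)|\ge\|a_v\|_\infty/(4t)\}.
\]
Then $|I_v|\le4/\tau^2$ and $|J_v|\le16t^2/\tau^2$. By the first property, at most $\iota(16t^2/\tau^2)^2|E|=\sigma^2|E|/4$ edges $e$ have an endpoint $v\in V_0$ for which $\pi_{ev}$ is not injective on $J_v$. By the third property, at least $\sigma^2|E|/4$ other edges lie inside $V_0$.

Take one such edge $e=uv$, named so that $\|a_u\|_\infty\ge\|a_v\|_\infty$. Let $i\in I_u$ index a coordinate of $a_u$ of largest magnitude, and let $j=\pi_{eu}(i)$. The rest of its fiber lies outside $J_u$. Thus the left side of \eqref{eq:fold} has magnitude at least $\frac34\|a_u\|_\infty\ge\frac34\|a_v\|_\infty$.

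On the right side, the indices outside $J_v$ contribute at most $\frac14\|a_v\|_\infty$, and at most one index belongs to $J_v$. That index must therefore exist and belong to $I_v$.

Now label each $v\in V_0$ independently and uniformly from $I_v$. Each of these edges is satisfied with probability at least $\tau^4/16$. Some labeling then satisfies at least a $\zeta$ fraction of all edges, a contradiction.
\end{proof}

\begin{proof}[Proof of part (ii)]
Choose rationals $\gamma'\in(\gamma,1)$ and $\sigma>0$ such that $\omega=\min\{1,\alpha/\gamma'\}$ satisfies
\begin{equation}\label{eq:gap}
\omega(1/2-2\sigma)>\min\{\alpha/(2\gamma),1/2\}-\beta.
\end{equation}
Choose a rational $\kappa$ with $\gamma/(1-\gamma)<\kappa<\gamma'/(1-\gamma')$. Let $\xi\in\R^L$ have independent coordinates. Each equals $\kappa$ with probability $1-\gamma'$, and otherwise equals $-\kappa(1-\gamma')/\gamma'$. The coordinates have mean zero and exceed $-1$.

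By the Berry--Esseen theorem there is $\tau\in(0,1)$, independent of $L$, with the following property. If $0<\|c\|_\infty\le\tau\|c\|_2$, then $c^T\xi$ is within Kolmogorov distance $\sigma$ of a centered Gaussian. Fix the label cover parameters as in Lemma~\ref{lem:decode}.

Draw $y\in\{\pm1\}$ and $v\in V$ uniformly and independently. Let $\xi^{(v)}$ equal $\xi$ in block $v$ and zero elsewhere. Set $z=y\,\Pi\xi^{(v)}$, where $\Pi$ is the orthogonal projection onto $H$. Form $(x,y)$ as in Lemma~\ref{lem:lift}, taking $\Lambda$ to be a sufficiently large constant multiple of $|V|$. Note that $\rho(1+\kappa)>1$. This distribution has an explicit support of polynomial size and polynomial bit length.

In the YES case, let $A$ satisfy all edges, and let $a^*$ have the standard basis vector $e_{A(v)}$ in block $v$. Then $a^*\in H$ and $\|a^*\|_1=|V|$. Also $y\,a^{*T}z=\xi_{A(v)}$. By Lemma~\ref{lem:lift}, the task is noise-free with hard mass at most $\omega\gamma'\le\alpha$.

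In the NO case, take any linear classifier with weights $(w_0,w')$ and bias $b$. Put $a=\Lambda\Pi w'\in H$ and $X=a_v^T\xi$. Its score at $(0,\Lambda z)$ is $yX+b$. Given $v$, its accuracy there is at most
\[
\tfrac12\big(\Prob[X\ge-b]+\Prob[X>b]\big).
\]
This expression equals $1/2$ when $X$ is symmetric, including when $a_v=0$. It is therefore at most $1/2+\sigma$ whenever $\|a_v\|_\infty\le\tau\|a_v\|_2$. By Lemma~\ref{lem:decode}, the accuracy averaged over $v$ is at most $1/2+2\sigma$. Erasing the first coordinate gives $\Err_\rho\ge\omega(1/2-2\sigma)$.

Run the supposed learner within its time limit, and compute the robust error of its output exactly. Accept if this error is below $\omega(1/2-2\sigma)$. A NO instance is never accepted. By \eqref{eq:gap}, a YES instance is accepted with probability at least $0.9$, up to negligible sampling error. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

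\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the monotone polynomial.

\begin{lemma}\label{lem:step}
There is a polynomial $P$ of degree at most $6r-1$, nondecreasing on all of $\R$, such that
\[
P(0)=0,\qquad P(\gamma)=1,\qquad P(-\rho)\ge-\lambda,\qquad P(s)+P(-s)\le1\ \text{ for all }s\in\R.
\]
Its coefficients have magnitude at most $2^{O(r)}/\gamma$.
\end{lemma}

\begin{proof}
Let $a=\gamma/2$ and let $T_r$ be the Chebyshev polynomial of degree $r$. Since $r$ is odd,
\[
G(s)=T_r\Big(\frac{1+a^2-2s^2}{1-a^2}\Big)\,\frac{T_r(s)}s
\]
is an even polynomial of degree $3r-1$. Put $I_0=\int_0^aG^2$ and $I_1=\int_a^1G^2$. We use the identity $|T_r(s)|=|\sin(r\arcsin s)|$ on $[-1,1]$.

For $s\in[a,1]$, the argument of the first factor lies in $[-1,1]$. Hence $|G(s)|\le\min\{r,1/s\}$, which gives
\[
I_1\le\min\{2r,\ 1/a\}.
\]
Let $s_0=\min\{a/2,1/r\}$ and $0<s\le s_0$. The argument $u$ of the first factor is now at least $1+3a^2/2$. Thus
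\[
T_r(u)\ge\tfrac12\big(u+\sqrt{u^2-1}\big)^r\ge\tfrac12(1+a)^r.
\]
Also $r\arcsin s\le\pi/2$, so $|T_r(s)/s|\ge2r/\pi$. Since $(1+a)^2\ge1+\gamma\ge2^\gamma$, we obtain
\[
I_0\ge s_0r^2\,2^{r\gamma}/\pi^2.
\]
Use $I_1\le2r$ when $s_0=a/2$, and $I_1\le1/a$ when $s_0=1/r$. In both cases,
\[
\frac{I_1}{I_0}\le\frac{8\pi^2}{r\gamma\,2^{r\gamma}}\le2\lambda.
\]

Define
\[
P(s)=\frac1{2I_0}\int_{-a}^{s-a}G(t)^2\,dt.
\]
It is nondecreasing, with $P(0)=0$ and $P(\gamma)=1$. Since $-\rho-a\ge-1$, we have $P(-\rho)\ge-I_1/(2I_0)\ge-\lambda$. As $G$ is even, $P(s)+P(\gamma-s)=1$. Monotonicity then gives $P(s)+P(-s)\le1$. Finally, the coefficients of $G$ are at most $2^{O(r)}$ in magnitude, and $I_0\ge\gamma/(4\pi^2)$.
\end{proof}

The next lemma shows that the certificate loses nothing on functions of one projection.

\begin{lemma}\label{lem:cert}
Let $F$ be a univariate polynomial of degree at most $6r$ that is nonnegative on $[-1,1]$. If $\|u\|_q=1$, then $F(u^T\Delta)\in\Cone$.
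\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem \citep[Theorem~1.21.1]{szego},
\begin{equation}\label{eq:ml}
F(t)=F_0(t)^2+(1-t^2)F_1(t)^2,\qquad\deg F_0\le3r,\quad\deg F_1\le3r-1.
\end{equation}
Moreover,
\[
1-(u^T\Delta)^2=
\begin{cases}
g_1+\big[\|\Delta\|_2^2-(u^T\Delta)^2\big],&p=2,\\[2pt]
\sum_l|u_l|g_l+\big[\sum_l|u_l|\Delta_l^2-(u^T\Delta)^2\big],&p=\infty.
\end{cases}
\]
By the Cauchy--Schwarz inequality, each bracket is a nonnegative quadratic form, and hence a sum of squares. Substitute $t=u^T\Delta$ in \eqref{eq:ml}.
\end{proof}

\begin{lemma}\label{lem:feasible}
Program~\eqref{eq:sdp} has a feasible point of value $(1+\lambda)\widehat\alpha$. A feasible rational point of value at most $(1+\lambda)\widehat\alpha+\delta/8$ can be found in time $\poly(n,K,m^r,B)$.
\end{lemma}

\begin{proof}
First truncate the constant term of each $s_{jk}$ to magnitude at most $m2^B+2$. This preserves $s_{kj}=-s_{jk}$. On $B$-bit inputs it also preserves the sign of $s_{jk}$ and whether $s_{jk}>1$.

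Take $f_{jk}=P\circ s_{jk}$. Set $t_i=1$ for easy instances and $t_i=-\lambda$ for hard ones. The objective value is $(1+\lambda)\widehat\alpha$.

Fix $i$ and $k\ne y_i$, and put $s=s_{y_ik}(x_i)>0$. Then $s_{y_ik}(x_i+\rho\Delta)=s+\rho u^T\Delta$ with $\|u\|_q=1$. For $t\in[-1,1]$ we have $s+\rho t>-\rho$. If the instance is easy, we even have $s+\rho t>\gamma$. In both cases $F(t)=P(s+\rho t)-t_i$ is nonnegative on $[-1,1]$, so Lemma~\ref{lem:cert} gives \eqref{eq:a}.

The univariate polynomial $1-P(t)-P(-t)$ is nonnegative on $\R$, so it is a sum of two squares. This gives \eqref{eq:b}. Finally, $f_{ky_i}(x_i)=P(-s)\le0$ gives \eqref{eq:c}.

It remains to check the hypotheses of the ellipsoid method. Represent each sum of squares by a positive semidefinite Gram matrix in the monomial basis. The program then has polynomially many variables, rational linear constraints and semidefinite constraints. Below, $\poly$ means $\poly(n,K,m^r,B)$.

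\emph{Bounded solution.} In \eqref{eq:ml}, both $F_0^2$ and $F_1^2$ are at most $\frac43F$ on $[-1/2,1/2]$. The two squares used for \eqref{eq:b} are bounded by their sum. The coefficients of a univariate polynomial of degree $O(r)$ are at most $2^{O(r)}$ times its maximum magnitude on this interval. Together with Lemma~\ref{lem:step} and the truncation, this bounds the norm of the feasible point above, including its Gram matrices, by a known number $2^{\poly}$.

\emph{Interior point.} Let $z(x)$ list all monomials of degree at most $3r$, including $1$, and take $f_{jk}=-\|z\|_2^2$. Then \eqref{eq:b} has a Gram matrix that is at least $2I$, and \eqref{eq:c} has slack at least $1$.

For \eqref{eq:a}, put $\nu=\|\Delta\|_2^2$ if $p=2$ and $\nu=\|\Delta\|_2^2/m$ if $p=\infty$. Then $1-\nu$ is the average of the $g_l$, and
\[
3r+1=\sum_{l=0}^{3r}\nu^l+(1-\nu)\sum_{l=0}^{3r-1}(3r-l)\nu^l.
\]
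This represents a constant in $\Cone$ by diagonal Gram matrices with diagonal entries at least $m^{-3r}$. Write $f_{y_ik}(x_i+\rho\Delta)$ as a symmetric quadratic form in $z(\Delta)$, with entries of polynomial bit length, and add $M$ times the identity above. For $M=2^{\poly}$ and $t_i=-M(3r+1)$, all Gram matrices in \eqref{eq:a} are at least $I$.

Intersect the feasible set with a ball of radius $2^{\poly}$ that contains both points well inside it. Within the affine space of the equality constraints, the result is a convex body with a known inner ball and a polynomial-time separation oracle. For such a body, the ellipsoid method finds a point that is within $\delta'$ of feasibility and of optimality in time polynomial in the encoding length and $\log(1/\delta')$ \citep{gls}. Take $\delta'=2^{-\poly}$ and move the result slightly toward the interior point. This makes it exactly feasible, with total loss at most $\delta/8$.
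\end{proof}

\begin{lemma}\label{lem:round}
For every feasible point of \eqref{eq:sdp}, Steps 2 and 3 give
\[
\widehat\Err_0(h)=0,\qquad\widehat\Err_\rho(h)\le\Big(2-\frac2K\Big)\frac1n\sum_{i=1}^n(1-t_i).
\]
\end{lemma}

\begin{proof}
For $k\ne y_i$ we have $f_{ky_i}(x_i)\le0\le\theta_k$, so $x_i\notin A_k$. Since $h_0(x_i)=y_i$, it follows that $h(x_i)=y_i$.

If $t_i>\theta_{y_i}$, then \eqref{eq:a} places the whole ball of radius $\rho$ around $x_i$ inside $A_{y_i}$. It therefore suffices to count the indices with $t_i\le\theta_{y_i}$.

Choose $j_0$ and $\tau\in[0,1/2]$ uniformly and independently, and write $\ell=1-t_i\ge0$. Given $j_0\ne y_i$, the event $t_i\le\theta_{y_i}$ has probability $p_1=\min\{1,2\ell\}$. Given $j_0=y_i$, it has probability $p_2\le\max\{0,2\ell-1\}$. Both $p_1$ and $p_1+p_2$ are at most $2\ell$. So the unconditional probability is
\[
\Big(1-\frac2K\Big)p_1+\frac1K(p_1+p_2)\le\Big(2-\frac2K\Big)\ell.
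\]
The best $(j_0,\tau)$ does at least as well as the average. For each $j_0$ the count is piecewise constant in $\tau$, with at most $n$ breakpoints. The best pair is thus found in polynomial time.
\end{proof}

\begin{lemma}\label{lem:vcdim}
Fix any radius. As $f$, $\theta$ and $h_0$ vary, the robust loss events of the classifiers in Step 3 have VC dimension $\poly(K,m^r)$.
\end{lemma}

\begin{proof}
We follow \citet{goldberg}. The classifier has $N=K^2m^{O(r)}$ real parameters. For fixed $(x,y)$, its robust loss is described by a formula with one block of $m$ existential variables, namely $\Delta$. The formula has $s=O(K^2+m)$ polynomial inequalities of degree at most $D=6r+1$.

Quantifier elimination \citep[Theorem~14.16]{bpr} rewrites it as a Boolean combination of signs of at most $(sD)^{O(mN)}$ polynomials in the parameters, each of degree at most $(sD)^{O(m)}$. By Warren's bound, $M$ polynomials of degree at most $D'$ in $N$ variables have at most $(O(MD'))^N$ sign patterns. So shattering $V$ instances requires $2^V\le\big(V(sD)^{O(mN)}\big)^N$. This gives $V=O(mN^2\log(sD))$.
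\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n=\poly(K,m^r,1/\gamma,1/\delta)$ large enough. Lemma~\ref{lem:vcdim}, Hoeffding's inequality and the bound $\lambda\le40/\gamma$ show that two events hold together with probability at least $0.9$. First, at radii $0$ and $\rho$, the training and test errors of all classifiers in Step 3 differ by at most $\delta/4$. Second, $(1+\lambda)\widehat\alpha\le(1+\lambda)\alpha+\delta/4$.

Lemmas~\ref{lem:feasible} and~\ref{lem:round} then give $\Err_0(h)\le\delta/4$ and
\[
\Err_\rho(h)\le\Big(2-\frac2K\Big)\Big((1+\lambda)\alpha+\frac\delta4+\frac\delta8\Big)+\frac\delta4
\le\Big(2-\frac2K\Big)(1+\lambda)\alpha+\delta.
\]
The linear program for $h_0$ asks for score gaps of at least $1$. It is feasible, since we can rescale the teacher. Every step therefore takes time $\poly(n,B)$.

For the last statement, let $r$ be the smallest odd integer with $r\gamma\ge\log_2(160/\delta)$. Then $\lambda\le\delta/4$. Apply the bound just proved with $\delta/2$ in place of $\delta$.
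\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

Let $k$ be the largest odd integer with $k+2<1/\gamma$, and take parity samples with $\eta=1/4$. The Fourier coefficient of majority on all its $k$ bits has magnitude
\[
2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}\ge\sqrt{\gamma/2}.
\]
Put $\kappa=1/(k+1)$ and $a=\sqrt\gamma/(4\sqrt2)$, so that $a>\sqrt\gamma/6$. For one of the two vectors $v=\pm\kappa\mathbf 1_S$, we therefore have
\[
\Prob[y\,v^Tz\ge\kappa]\ge1/2+a.
\]
Also $|v^Tz|\le\|v\|_1<1$. The choice of $k$ gives $\rho(1+\kappa)>1$.

For small $\gamma$, choose a rational $\omega\le1$ with
\[
\frac{\alpha}{1/2-\sqrt\gamma/6}\le\omega\le\frac\alpha{1/2-a}.
\]
Lemma~\ref{lem:lift}, with a sufficiently large constant $\Lambda$, gives a noise-free task of dimension $m=N+1$, bounded bit length and hard mass at most $\alpha$. Suppose that $\Err_\rho(h)\le(1+\sqrt\gamma/6)\alpha$. Then $h(0,\Lambda z)$ predicts $y$ with error at most
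\[
(1+\sqrt\gamma/6)(1/2-\sqrt\gamma/6)\le1/2-\sqrt\gamma/12.
\]
Since $k\ge1/\gamma-4$, both claims follow from Lemma~\ref{lem:parity}, using Assumption~\ref{asp:parity} with $\eta=1/4$ for the first. \qed

\subsection{Proof of Proposition~\ref{prop:vc}}\label{app:vc}

Take a graph $(V,E)$ with at least one edge, and let $U$ be a minimum vertex cover. Use one class and one coordinate for each vertex. Define $x_a\in\R^V$ by $x_a(a)=1$, $x_a(b)=0$ if $ab\in E$, and $x_a(b)=-1$ otherwise. The distribution is uniform on the pairs $(x_a,a)$. Set $\epsilon=1/(2(1-\gamma))<1$, so the evaluation radius is $1/2$.

Choose $\tau$ with $2\epsilon-1<\tau<1$. Give class $b$ the score $x(b)-\tau\mathbf 1[b\in U]$. At $x_a$, class $a$ wins by at least $1-\tau>0$, so the task is noise-free. If $a\notin U$, all its neighbors lie in $U$, and it wins by at least $1+\tau>2\epsilon$. Differences of weight vectors have $l_1$ norm $2$, so this instance is easy. The hard mass is thus at most $|U|/|V|$.

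For an edge $ab$ we have $\|x_a-x_b\|_\infty=1$. Given a classifier $h$, evaluate it at the midpoint of $x_a$ and $x_b$, and select an endpoint whose label differs from the prediction. Doing this for all edges gives a vertex cover. Every selected vertex has robust loss one, so the cover has size at most $|V|\,\Err_{1/2}(h)$.

Fix a rational $\beta>0$ with $c+\beta<2$. Run the learner with $\delta=\beta/|V|$ for each $\alpha\in\{1/|V|,\dots,1\}$, enforcing its time limit, and keep the smallest cover. With probability at least $0.9$, its size is at most $c|U|+\beta\le(c+\beta)|U|$. \qed

\end{document}
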